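# Cyclic Weyl rank uncertainty: removing the factors 5 and 7, and the exact profile with one larger prime

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $u_d(s)$ be the least rank of a nonzero complex $d\times d$ matrix with at most $s$ nonzero coefficients in the cyclic Weyl basis. Eriksson expressed $u_{p^km}$ through $u_m$ for $p=2,3$ and $p\nmid m$. We prove the corresponding formula for $p=5,7$ and, for each fixed $m$, for all but finitely many primes $p$. If $d$ has at most one prime factor above 7, to any power, we show that $u_d$ equals the scalar Fourier uncertainty profile. This covers all prime powers and all $d\le142$. If at most one prime above 7 divides $d$ more than once, for instance if $d$ is squarefree, we find the least support for every rank bound up to 21. Sharp erasure budgets follow in both ranges. Small primes are handled by a lemma on weighted points in a finite plane, and arbitrary primes by reduction modulo $p$ in a basis of binomial coefficients. With two or more prime factors above 7, the full profile remains open in general.

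## 1 Profiles and the transfer theorems

Let $\omega_d=e^{2\pi i/d}$, $X_de_x=e_{x+1}$ and $Z_de_x=\omega_d^xe_x$ for $x\in\mathbb Z/d$. The matrices $W_d(a,b)=X_d^aZ_d^b$, with labels $(a,b)\in(\mathbb Z/d)^2$, form a basis of $M_d(\mathbb C)$. The *support* of $C$ is the set of labels with nonzero coefficient, and $s_W(C)$ is its size. For integers $s\ge1$ put

$$u_d(s)=\min\{\operatorname{rank}C:\ C\ne0,\ s_W(C)\le s\}.$$

For a prime $p\nmid m$, define $u_m^{(p)}$ in the same way over $\overline{\mathbb F}_p$, using a primitive $m$th root of unity in that field. Changing the root only permutes the basis.

For positive nonincreasing functions on the positive integers, write

$$(f*g)(s)=\min_{ab\le s}f(a)g(b).$$

This operation is associative and commutative. For a prime $p$ let $\theta_p(s)=\max(p+1-s,1)$. For a product of primes $d=p_1\cdots p_n$, repetitions allowed, let $\theta_d=\theta_{p_1}*\cdots*\theta_{p_n}$, with $\theta_1=1$. Explicitly,

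$$\theta_d(s)=\min\Big\{\prod_i(p_i+1-r_i):\ 1\le r_i\le p_i,\ \prod_ir_i\le s\Big\}.$$

The substitution $r_i\mapsto p_i+1-r_i$ shows that

$$\theta_d(s)\le R\iff\theta_d(R)\le s.\tag{1}$$

**Theorem 1 (Transfer at small primes).** *For a prime $p\le7$, $p\nmid m$ and $k\ge0$, we have $u_{p^km}=\theta_{p^k}*u_m$. That is,*

$$u_{p^km}(s)=\min_{\substack{1\le r_1,\dots,r_k\le p\\ r_1\cdots r_k\le s}}\Big(\prod_{i=1}^k(p+1-r_i)\Big)\,u_m\big(\lfloor s/(r_1\cdots r_k)\rfloor\big).$$

**Theorem 2 (Transfer at an arbitrary prime).** *For every prime $p\nmid m$ and $k\ge0$,*

$$\theta_{p^k}*u_m^{(p)}\ \le\ u_{p^km}\ \le\ \theta_{p^k}*u_m .$$

*Outside a finite set of primes depending only on $m$, the second inequality is an equality for all $k$ and $s$.*

**Corollary 3 (Exact profile).** *If $d$ has at most one prime factor above 7, then $u_d=\theta_d$. In particular this holds for all $d\le142$. For every prime $p$,*

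$$u_{p^k}(s)=(p+1-c)\,p^{k-t-1}\quad\text{if } cp^t\le s<(c+1)p^t,\ \ 1\le c<p,\ \ 0\le t<k,\tag{2}$$

*and $u_{p^k}(s)=1$ for $s\ge p^k$.*

Section 5 extends the corollary to tensor products of Weyl bases. The next theorem allows any number of large primes, at the price of a bound on the rank.

**Theorem 4 (Small ranks).** *Let $p$ be the least prime factor of $d$ above 7, and suppose that $q^2\mid d$ for at most one prime $q>7$. For $1\le R<2p$, the least support size of a nonzero matrix of rank at most $R$ is $\theta_d(R)$.*

Together with Corollary 3, this settles all $R\le21$ in every squarefree dimension and in every dimension below $143^2$.

The closest work is Eriksson's [1]. It proves Theorem 1 for $p=2,3$, and hence determines $u_d$ for $d=2^a3^b$. Its residue sectors and triangular minors are the starting point of Lemma 5, and Section 7 uses its erasure argument. An earlier paper [2] treats prime powers through sparsity $2p-1$. That range contains the case of prime dimension, which we do not claim as new. Rank one is in Krahmer, Pfander and Rashkov [3, Proposition 4.1], and Yin [4] treats Hermitian traceless matrices of rank two. We know [2, 4] only through [1].

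The function $\theta_d$ is the known profile for diagonal matrices, due to Tao [5], Meshulam [6], and Delvaux and Van Barel [7]. We repeatedly use Meshulam's device of selecting a smallest fiber. Reduction modulo $p$ comes from the proofs of the scalar prime case by Frenkel [8] and by Goldstein, Guralnick and Isaacs [9]; see also [10, Section 4]. Dhar and Dvir [11] use the same specialization to compare matrix ranks. Lemma 7 is due to Massey, Costello and Justesen [12]. The new ingredients are Lemmas 6 and 8, and the joint use of complex and modular blocks in Section 6.

## 2 Sectors, strips and extreme diagonals

We use two standard facts throughout. First, the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Second, if $mm'+NN'=1$, the Chinese remainder identification $\mathbb C^{Nm}=\mathbb C^N\otimes\mathbb C^m$ gives

$$W_{Nm}(a,b)=W_N(a,m'b)\otimes W_m(a,N'b).\tag{3}$$

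### 2.1 Complex blocks

When $p\mid d$, an affine function on $\mathbb F_p^2$ is evaluated on labels by reducing them modulo $p$.

**Lemma 5 (Sector blocks).** *Let $d=pn$ with $p$ prime, and let $C$ have support $S$. Let $\lambda:\mathbb F_p^2\to\mathbb F_p$ be a nonconstant affine function with $\lambda(S)\subseteq\{0,\dots,j-1\}$, where $1\le j\le p$. Suppose that $S_0=\{g\in S:\lambda(g)=0\}$ is nonempty. Then there are $1\le r\le p$ and matrices $C_x\in M_n(\mathbb C)$, $x\in\mathbb F_p$, such that at most $r-1$ of them vanish, $s_W(C_x)\le|S_0|/r$, and*

$$\operatorname{rank}C\ge\sum_{i=0}^{p-j}\operatorname{rank}C_{x+i}\qquad\text{for every }x.\tag{4}$$

*Proof.* Conjugation by the Fourier matrix acts on labels, up to phases, by $(a,b)\mapsto(-b,a)$. Conjugation by $\operatorname{diag}(\eta^{x^2})$, with $\eta=-e^{\pi i/d}$, acts by $(a,b)\mapsto(a,a+b)$. Multiplication by a Weyl matrix translates labels. All three preserve rank, so we may assume $\lambda(a,b)=\kappa a$ with $\kappa\in\mathbb F_p^\times$.

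For $0\le\xi<p$ and $x=\kappa\xi\in\mathbb F_p$, let $E_x$ have basis $(e_{\xi+pu})_{u\in\mathbb Z/n}$. Let $C_x$ be the block of $C$ from $E_x$ to itself. If $c_{a,b}$ are the coefficients of $C$, direct evaluation gives

$$C_x=\sum_{0\le A,\beta<n}\omega_d^{\beta\xi}\Big(\sum_{\ell=0}^{p-1}c_{pA,\,\beta+n\ell}\,\omega_p^{\ell\xi}\Big)W_n(A,\beta).\tag{5}$$

Among the pairs $(A,\beta)$ whose inner sum has a nonzero term, choose one with the fewest such terms, say $r$. There are at most $|S_0|/r$ such pairs. By [5], the support sizes of a nonzero function on $\mathbb Z/p$ and of its Fourier transform add up to at least $p+1$. So the chosen inner sum vanishes for at most $r-1$ values of $\xi$.

The block from $E_x$ to $E_y$ is zero unless $y-x\in\{0,\dots,j-1\}$. The submatrix on $E_x,\dots,E_{x+p-j}$ is therefore block triangular, which gives (4). □

To use (4) we need a strip of width $j$ that contains the support and has a light boundary line.

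**Lemma 6 (Strips).** *Let $p\le7$ be prime, and let $\mu$ be a probability measure on $\mathbb F_p^2$ with support $T$. There are a nonconstant affine function $\lambda$ and $1\le j\le p$ with*

$$\lambda(T)\subseteq\{0,\dots,j-1\},\qquad0<\mu(\lambda^{-1}(0))\le1/j.$$

*Proof.* Suppose not. Call a line *occupied* if it meets $T$, and let $v$ be the number of occupied lines in a given direction. If $v\in\{1,2,p\}$, the lightest of them gives a solution with $j=v$. Hence every direction has an empty line. An occupied line of mass at most $1/(p-1)$ would now give $j=p-1$, by taking $\lambda=0$ on it and $\lambda=-1$ on an empty parallel. Therefore

$$\text{every occupied line has mass}>\tfrac1{p-1},\quad\text{and }3\le v\le p-2\text{ in every direction}.\tag{6}$$

It follows that $p\in\{5,7\}$ and $n=|T|\ge4$. Counting pairs, and applying Cauchy–Schwarz in each direction, gives

$$n^2+pn=\sum_\ell|\ell\cap T|^2\ge\frac{(p+1)n^2}{p-2},\qquad\text{so}\quad n\le\frac{p(p-2)}3.$$

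Call a point of $T$ *exposed* if it is the only point of $T$ on some line. By (6), the number $h$ of exposed points is at most $p-2$. If $n\le p+1$, every point is exposed. This excludes $p=5$. For $p=7$ it leaves $n\in\{4,5,9,10,11\}$.

*Case $n=4$.* No three points are collinear, since $v\ge3$. Let $g$ be a lightest point. Its barycentric coordinates with respect to the other three sum to 1, so one coordinate function $\gamma$ has $\gamma(g)\ne1/2$. On $T$, the function $\lambda=\gamma-\gamma(g)$ takes the values $0$, $-\gamma(g)$ and $1-\gamma(g)$. They are distinct because $v\ge3$, so $g$ is alone on $\lambda=0$. The two nonzero values are not opposite, so their ratio is $2^{\pm1}$ or $3^{\pm1}$. After scaling, $\lambda(T)\subseteq\{0,1,2,3\}$, and $j=4$ is a solution.

*Case $n=5$.* Let $g$ be a lightest point. As $v\ge3$, a direction accounts for at most three of the ten pairs of points, and for at most two if it has a two-point line. If $g$ lies on a three-point line, it has companions in at most three directions. Otherwise it lies on four two-point lines. In both cases these directions account for at most nine pairs.

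Hence there is a direction with $v\le4$ in which $g$ is alone. The corresponding $\lambda$ with $\lambda(g)=0$ omits three nonzero values. Two of them lie in the same coset of $\{1,2,4\}$ in $\mathbb F_7^\times$, and can be scaled to $-1,-2$. Then $j=5$ is a solution.

*Case $n=9$.* All eight lines through an unexposed point are two-point lines. Since 9 is odd, some point is exposed. Its eight companions lie on at most seven lines through it, so some line has at least three points. These are all exposed, and $3\le h\le5$. The two lightest unexposed points span a two-point line of mass at most $2(1-h/6)/(9-h)\le1/6$, contrary to (6).

*Case $n=10$.* An unexposed point lies on one three-point line and seven two-point lines. Since $3\nmid10$, we have $h\ge1$.

Suppose there is exactly one exposed point $o$. Let $k$ three-point lines pass through $o$, and let $k'$ miss it. Then $2k+3k'=9$, and $o$ is alone on $k-1\ge1$ lines. Thus $k=3$ and $k'=1$. As 10 is even, each of the two lines on which $o$ is alone has a parallel with an odd number of points. That parallel can only be the unique three-point line missing $o$. It cannot be parallel to both, a contradiction.

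So $2\le h\le5$. Let $w_1\le\dots\le w_{10-h}$ be the masses of the unexposed points. Their sum is less than $1-h/6$. The lightest of them forms a two-point line with one of the next three, so $w_1+w_4>1/6$. This rules out $h=5$. For $h\le4$, the sums $w_1+w_4$, $w_2+w_5$ and $w_3+w_6$ all exceed $1/6$, and each remaining mass exceeds $1/12$. The total then exceeds $(10-h)/12\ge1-h/6$, a contradiction.

*Case $n=11$.* We have $\binom k2\ge2k-3$ for all integers $k\ge1$, and $v\le5$. So each of the eight directions accounts for at least $22-15=7$ pairs. There are only 55 pairs. □

### 2.2 Modular blocks

Now let $p$ be any prime. We write $t_0,t_1,\dots$ for the base-$p$ digits of an integer $t\ge0$. Counting the integers whose digits are at most those of $t$ gives

$$\prod_l(t_l+1)\le t+1.\tag{7}$$

**Lemma 7 (Weight and multiplicity [12]).** *In characteristic $p$, a nonzero polynomial $f$ vanishing to order exactly $t$ at 1 has at least $\prod_l(t_l+1)$ terms.*

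*Proof.* Use induction on $t$, the case $t=0$ being clear. Write $f=\sum_{c<p}y^cf_c(y^p)$. Let $t'$ be the least order at 1 of a nonzero $f_c$, and put $f_c=(y-1)^{t'}g_c$. Modulo $(y-1)^p$, the quotient $f/(y-1)^{pt'}$ equals $g=\sum_cg_c(1)y^c$, a nonzero polynomial of degree below $p$. Thus $g$ has order $t_0$ at 1, and $t=t_0+pt'$.

It follows that $\sum_cg_c(1)c^i=0$ for $0\le i<t_0$. By the Vandermonde determinant, at least $t_0+1$ of the $g_c(1)$ are nonzero. The corresponding $f_c$ have order exactly $t'$, and the induction hypothesis applies to each. □

Fix a field isomorphism $\mathbb C\cong\overline{\mathbb Q}_p$. It gives a valuation ring $\mathcal O\subset\mathbb C$ with residue field $F=\overline{\mathbb F}_p$. We denote reduction by a bar; it cannot increase rank. Roots of unity of $p$-power order reduce to 1, and those of order prime to $p$ keep their order.

Let $N=p^k$ with $k\ge1$, and regard vectors as functions on $\mathbb Z/N$. By Lucas' theorem, the functions

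$$b_i(x)=\binom xi\bmod p,\qquad0\le i<N,$$

have period $N$. For every $L\le N$, the restrictions of $b_0,\dots,b_{L-1}$ to $\{0,\dots,L-1\}$ are independent, by triangularity. In particular the $b_i$ form a basis of $F^N$. The *degree* of a nonzero function is the largest index in its expansion.

Put $Y=X_N^{-1}$ and $\Delta=Y-1$. Then $\Delta b_i=b_{i-1}$ for $i\ge1$, $\Delta b_0=0$, and

$$b_\alpha b_i=\binom{\alpha+i}{\alpha}b_{\alpha+i}+\text{terms of lower degree},\tag{8}$$

where terms of index at least $N$ are omitted.

Let $D\in M_N(\mathcal O)$ with $\bar D\ne0$, and write $\bar Db_i=\sum_o\bar D_{oi}b_o$. Let $\delta(D)$ be the largest value of $o-i$ with $\bar D_{oi}\ne0$. Let $\nu(D)$ be the number of nonzero entries on that diagonal. Note that the Weyl coefficients of $D$ need not lie in $\mathcal O$.

**Lemma 8 (Extreme diagonal).** *We have $\nu(D)\ge\theta_N(s_W(D))$. If $k=1$, then one of the two label coordinates takes at least $p+1-\nu(D)$ values on the support of $D$.*

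*Proof.* Write $D=\sum_{0\le a<N}h_aY^a$, where the function $h_a$ acts by multiplication. Its values are entries of $D$, so they lie in $\mathcal O$. It is a combination of $s_a$ characters $x\mapsto\omega_N^{bx}$, where $s_a$ counts the labels of the support with first coordinate $-a$. Hence $h_a$ is annihilated by a product of $s_a$ operators $Y-\omega_N^b$. Reduction gives $\Delta^{s_a}\bar h_a=0$, so $\bar h_a$ is zero or has degree below $s_a$.

Expanding each $\bar h_a$ in the binomial basis gives

$$\bar D=\sum_{\alpha<N}b_\alpha f_\alpha(Y),\qquad f_\alpha(y)=\sum_{t<N}\gamma_{\alpha,t}(y-1)^t.$$

The monomial $y^a$ occurs in $f_\alpha$ only if $s_a\ge\alpha+1$. So $f_\alpha$ has at most $s_W(D)/(\alpha+1)$ terms.

Let $\delta$ be the maximum of $\alpha-t$ over the nonzero $\gamma_{\alpha,t}$. Fix the pair $(\alpha,t)$ attaining it with $\alpha$ largest. Then $f_\alpha$ has order exactly $t$ at 1. Put $r_l=1+\max(\alpha_l,t_l)$ for $0\le l<k$. By (7) and Lemma 7,

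$$\prod_lr_l\le(\alpha+1)\prod_l(t_l+1)\le s_W(D).\tag{9}$$

By (8), $\bar D_{oi}=0$ when $o-i>\delta$. When $o-i=\delta$ we get $\bar D_{oi}=\phi(o)$, where

$$\phi=\sum_{\alpha'-t'=\delta}\gamma_{\alpha',t'}\,b_{\alpha'}.$$

A term with $t'>i$ contributes zero on both sides, since then $\alpha'>o$. The function $\phi$ has degree $\alpha$ and vanishes for $0\le o<\delta$. Consequently the number of nonzero entries on this diagonal equals the number of nonzero values of $\phi$ on $\{0,\dots,L-1\}$, where $L=\min(N,N+\delta)$.

Consider the $\prod_l(p+1-r_l)$ integers $0\le i<N$ with digits $i_l\le p-r_l$. Adding such an $i$ to $\alpha$ or to $t$ produces no carry. Hence $i+\alpha<N$ and $i+\alpha=i+t+\delta<N+\delta$. Also $\binom{\alpha+i}{\alpha}\ne0$ in $F$, by Lucas' theorem. By (8), the functions $\phi b_i$ have distinct degrees $i+\alpha<L$. They are therefore independent on $\{0,\dots,L-1\}$, and they all vanish where $\phi$ does. Thus $\delta=\delta(D)$ and

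$$\nu(D)\ge\prod_l(p+1-r_l).$$

With (9), this proves the first assertion.

For $k=1$ we have shown that $1+\max(\alpha,t)\ge p+1-\nu(D)$. Since $f_\alpha$ has at least $t+1$ terms, at least $t+1$ values of $a$ have $s_a\ge\alpha+1$. So the first coordinate takes at least $t+1$ values and the second at least $\alpha+1$. □

**Lemma 9 (Modular blocks).** *Let $p\nmid m$, and use (3) to write a nonzero $C\in M_{Nm}(\mathbb C)$ as $\sum_gD_g\otimes W_m(g)$. After scaling $C$, one of the $D_g$ is a matrix $D\in M_N(\mathcal O)$ with $\bar D\ne0$ that has the following property. There are $\nu(D)$ nonzero matrices in $M_m(F)$, each with at most $s_W(C)/s_W(D)$ Weyl coefficients, whose ranks add up to at most $\operatorname{rank}C$.*

*Proof.* Scale $C$ so that all entries of all $D_g$ lie in $\mathcal O$ and one is a unit. Let $\delta$ be the largest $\delta(D_g)$ among those with $\bar D_g\ne0$, and let $J$ be the set of labels attaining it. Among the $D_g$ with $g\in J$, choose $D$ of least support size. Since $s_W(C)=\sum_gs_W(D_g)$, we have $|J|\le s_W(C)/s_W(D)$.

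Use the binomial basis in the first factor. The $(o,i)$ block of $\bar C$ vanishes for $o-i>\delta$. For $o-i=\delta$ it is

$$B_i=\sum_{g\in J}(\bar D_g)_{i+\delta,\,i}\,\overline{W_m(g)}.$$

The $B_i$ are thus the diagonal blocks of a block triangular submatrix, and $\sum_i\operatorname{rank}B_i\le\operatorname{rank}C$. The reduced Weyl matrices are independent because $p\nmid m$. Hence $B_i\ne0$ whenever $\bar D_{i+\delta,i}\ne0$. □

## 3 Upper bounds and their witnesses

Consider a tuple in the definition of $\theta_{p^k}$. If two entries satisfy $1<r\le r'<p$, replacing them by $r-1,r'+1$ lowers both the cost $\prod r_i$ and the value $\prod(p+1-r_i)$. So a minimizing tuple has at most one entry other than 1 and $p$. Such a tuple has cost $cp^t$ and value $(p+1-c)p^{k-t-1}$, for some $1\le c\le p$ and $0\le t<k$. The value falls as the cost rises. Hence $\theta_{p^k}$ is given by the right side of (2).

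With $Z=Z_{p^k}$, the matrix

$$\Big(\sum_{\ell<p^t}Z^{\ell p^{k-t}}\Big)\prod_{i=1}^{c-1}\big(Z^{p^{k-t-1}}-\omega_p^iI\big)$$

has at most $cp^t$ Weyl coefficients. Its diagonal entry at $x$ is nonzero exactly when $x=p^tx'$ with $x'\not\equiv1,\dots,c-1\pmod p$. Its rank is therefore $(p+1-c)p^{k-t-1}$.

Ranks and support sizes multiply under (3). For $p\nmid m$ and all $d$ we obtain

$$u_{p^km}\le\theta_{p^k}*u_m,\qquad u_d\le\theta_d.\tag{10}$$

## 4 Lower bounds

All bounds in question are nonincreasing in $s$, so we may take $s=s_W(C)$. The case $k=0$ of Theorem 1 is trivial. In Theorem 2 it follows by scaling the Weyl coefficients into $\mathcal O$, with one of them a unit, and reducing.

### 4.1 Small primes

Let $p\le7$ and $0\ne C\in M_{pn}(\mathbb C)$, where $n$ may be divisible by $p$. Apply Lemma 6 to the image in $\mathbb F_p^2$ of the uniform measure on the support. Lemma 5 then gives blocks $C_x$ with at most $s/(jr)$ coefficients, of which at most $r-1$ vanish.

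Start the sum (4) at a nonzero block. The number of its nonzero terms is at least

$$\max\{1,\ p+1-j-(r-1)\}\ge\theta_p(jr),$$

because $j+r-1\le jr$. Thus $\operatorname{rank}C\ge\theta_p(jr)\,u_n(\lfloor s/(jr)\rfloor)$, and so

$$u_{pn}\ge\theta_p*u_n.\tag{11}$$

Applying (11) $k$ times and comparing with (10) proves Theorem 1.

### 4.2 Arbitrary primes

Let $D$ be given by Lemma 9, and put $r=s_W(D)$. By Lemma 8,

$$\operatorname{rank}C\ge\theta_{p^k}(r)\,u_m^{(p)}(\lfloor s/r\rfloor).$$

With (10), this proves both inequalities of Theorem 2. It remains to show that $u_m^{(p)}\ge u_m$ for all but finitely many $p$.

Fix a nonempty $S\subseteq(\mathbb Z/m)^2$. The minors of order $u_m(|S|)$ of $\sum_{g\in S}c_gW_m(g)$ are polynomials in the $c_g$ over $\mathbb Z[\omega_m]$. Their only common complex zero is the origin. By the Nullstellensatz, after clearing denominators, there are positive integers $K_S$ and $e$ such that every $K_Sc_g^e$ lies in the ideal they generate over $\mathbb Z[\omega_m]$. If $p\nmid mK_S$, the reduced minors also vanish together only at the origin. Excluding the prime divisors of $m\prod_SK_S$ completes the proof of Theorem 2.

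The modular profile can be strictly smaller than the complex one. In characteristic 2, the matrix $I+X_7+X_7^3$ has rank 4 [10, Section 4.3], whereas $u_7(3)=5$. This is why Theorem 1 needs its own argument.

## 5 The exact profile and tensor bases

*Proof of Corollary 3.* Since $u_1^{(p)}=u_1=1$, Theorem 2 gives $u_{p^k}=\theta_{p^k}$ for every prime $p$. Write $d=hp^k$, where $p>7$, $k\ge0$ and $h$ has no prime factor above 7. Theorem 1 gives $u_d=\theta_h*u_{p^k}=\theta_d$. The least integer with two distinct prime factors above 7 is 143. □

The same profile holds for tensor bases, including the Pauli basis on any number of qudits of one prime dimension.

**Proposition 10.** *Suppose $d=d_1\cdots d_n$ has at most one prime factor above 7. In the basis $W_{d_1}(g_1)\otimes\cdots\otimes W_{d_n}(g_n)$, the least rank of a nonzero matrix with at most $s$ coefficients is $\theta_d(s)$.*

*Proof.* By (3), we may assume each $d_i$ is a prime power. Tensor products of the witnesses in Section 3 give the upper bound.

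The proof of Lemma 5 applies to a single tensor factor: append the labels of the other factors to $(A,\beta)$ in (5). The proof of (11) therefore removes all primes up to 7. It remains to treat $d=p^k$, and we may assume $s<d$.

Scale the coefficients of $C$ into $\mathcal O$, with one of them a unit. Left multiplication by $C$ on $M_d(\mathbb C)$ has rank $d\operatorname{rank}C$. In the tensor basis it reduces to multiplication by a nonzero element $f$, with at most $s$ terms, of

$$F[y_1,\dots,y_{2n}]/\big((y_1-1)^{N_1},\dots,(y_{2n}-1)^{N_{2n}}\big).$$

Here the $N_i$ list each $d_i$ twice.

Expand $f$ in monomials in the $y_i-1$, and let $\prod_i(y_i-1)^{t(i)}$ be the lexicographically least one that occurs. The products of $f$ with $\prod_i(y_i-1)^{a_i}$, for $0\le a_i<N_i-t(i)$, have distinct least monomials. Applying (7) to $N_i-1-t(i)$ gives

$$d\operatorname{rank}C\ge\prod_i(N_i-t(i))\ge\prod_{i,l}(p-t(i)_l).$$

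Now collect $f$ by monomials in $y_2,\dots,y_{2n}$. Each monomial occurring in the coefficient of $(y_1-1)^{t(1)}$ carries a polynomial in $y_1$ of order exactly $t(1)$ at 1. Lemma 7 and induction on the number of variables give $s\ge\prod_{i,l}(t(i)_l+1)$. Hence $d\operatorname{rank}C\ge\theta_{d^2}(s)$, which equals $d\,\theta_d(s)$ by the closed form in Section 3. □

The following values compare Corollary 3 with the product inequality $s\cdot\operatorname{rank}C\ge d$.

| $d$ | $s$ | $\lceil d/s\rceil$ | $u_d(s)$ |
|---|---|---|---|
| 35 | 12 | 3 | 5 |
| 77 | 20 | 4 | 7 |
| 121 | 33 | 4 | 9 |
| 125 | 15 | 9 | 15 |

## 6 Small ranks with many large primes

We need the product inequality over a field $F$ whose characteristic does not divide $m$. It follows from the covering argument of [9]. Let $B\in M_m(F)$ have rank $\rho\ge1$. Its left ideal has dimension $m\rho$, so it is spanned by $m\rho$ of the translates $W_m(g)B$. Every label occurs in some translate, and hence in one of these. Therefore

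$$s_W(B)\ge m/\rho.\tag{12}$$

*Proof of Theorem 4.* The upper bound follows from (1) and (10). By (1), the lower bound says that $u_d(s)=\theta_d(s)$ whenever $u_d(s)<2p$. Theorem 1 preserves this property when factors $2,3,5,7$ are adjoined, because both factors of a product below $2p$ are below $2p$. We may thus assume that $p\ge11$ is the least prime factor of $d$.

We use induction on the number of distinct prime factors. Prime powers are covered by Corollary 3. Otherwise the hypothesis gives $d=qm$ with $q\ge p$ prime, $q\nmid m$ and $m>1$. By induction, the theorem holds in dimension $m$ for all ranks below $2p$. Let $C\ne0$ have rank at most $R<2p$ and support size $s$. We must show that $s\ge\theta_d(R)$.

*The modular blocks.* Apply Lemma 9 at the prime $q$. Put $\nu=\nu(D)$, and let $\rho$ be the least rank of the resulting blocks. Then $\nu\rho\le R$. Lemma 8 and (1) give $s_W(D)\ge\theta_q(\nu)$, so (12) gives

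$$s\ge\theta_q(\nu)\,m/\rho.\tag{13}$$

If $\rho=1$, then $s\ge m\theta_q(R)\ge\theta_d(R)$. So assume $\rho\ge2$, and put $h=\lfloor R/2\rfloor$. Then $1\le\nu\le h\le p-1$.

*The complex blocks.* By Lemma 8 and (3), one coordinate takes $v\ge q+1-\nu\ge2$ values modulo $q$ on the support of $C$. Let $\lambda$ be this coordinate minus its least frequent occurring value. If $v=q$, take $j=q$. If $v<q$, scale $\lambda$ so that it omits $-1$, and take $j=q-1$. Lemma 5 gives blocks $C_x\in M_m(\mathbb C)$ with at most $s/(vr)$ coefficients.

If $vr\ge q$, any nonzero block shows that $s\ge q\theta_m(R)\ge\theta_d(R)$. Otherwise $j=q-1$ and $r<q/2$. Fewer than half of the blocks vanish, so two consecutive blocks are nonzero. By (4), one of them has rank at most $h$. Hence

$$s\ge(q+1-\nu)\,\theta_m(h).\tag{14}$$

*Comparison.* The prime factors $p_i$ of $m$ are at least $p$. For any tuple admissible in $\theta_m(h)$,

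$$\prod_i\Big(1-\frac{r_i-1}{p_i}\Big)\ge1-\sum_i\frac{r_i-1}{p}\ge1-\frac{h-1}p.$$

Thus $\theta_m(h)\ge m(p+1-h)/p$. Also $(q+1-\nu)/q\ge(p+1-\nu)/p$. So (13) and (14) imply

$$s\ge\frac dp\cdot\frac{p+1-\nu}{\rho},\qquad s\ge\frac dp\cdot\frac{(p+1-\nu)(p+1-h)}p.\tag{15}$$

It suffices to reach $(d/p)\theta_p(R)$, which is at least $\theta_d(R)$. For $R\le p$, the second bound gives

$$s\ge d\Big(1-\frac{h-1}p\Big)^2\ge d\Big(1-\frac{R-1}p\Big)=\frac dp\,\theta_p(R).$$

For $p<R<2p$ we need $s\ge d/p$. If $\rho=2$, then $p+1-\nu\ge2$. If $\rho=3$, then $p+1-\nu>p/3>3$. In both cases the first bound in (15) suffices. If $\rho\ge4$, then $p+1-\nu>p/2$ and $p+1-h\ge2$, so the second bound suffices. □

## 7 Erasure budgets

**Corollary 11.** *Let $R\ge1$. Suppose that $d$ has at most one prime factor above 7, or that $d,p$ are as in Theorem 4 and $R<p$. Complex matrices of rank at most $R$ are determined by their Weyl coefficients after any $\theta_d(2R)-1$ labels are erased. This fails for some set of $\theta_d(2R)$ labels.*

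*Proof.* The differences of two matrices of rank at most $R$ are exactly the matrices of rank at most $2R$. So a set of erased labels causes ambiguity exactly when it contains the support of a nonzero matrix of rank at most $2R$. The least size of such a support is $\theta_d(2R)$, by Corollary 3 and (1), or by Theorem 4. □

For example, $\theta_{143}(4)=104$. Matrices of order 143 and rank at most two therefore tolerate any 103 erasures, where the product inequality guarantees 35.

## 8 Dependencies and open cases

No step relies on computation or on the theorems of [1, 2, 4]. Apart from textbook algebra, the only result used without proof is Tao's inequality, stated in the proof of Lemma 5.

We have not proved $u_d=\theta_d$ for all $d$. The first dimension whose full profile is not determined here is 143. We give no explicit bound for the exceptional primes in Theorem 2, and we know no case in which the transfer formula fails. Lemma 6 is asserted only for $p\le7$. The restriction on repeated primes in Theorem 4 arises because the second assertion of Lemma 8 needs $k=1$.
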